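# Semiparametric Bernstein–von Mises theorem and bias in curve alignment: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the posterior distribution of the shift between two noisy copies of a periodic curve, under a Gaussian series prior on the curve. We give a short proof of Castillo's Bernstein–von Mises theorem with bias for this model, with a corrected centering. The curve is integrated out exactly, and one second-moment bound controls the resulting likelihood over the whole parameter interval. The proof applies when the curve has a square integrable derivative and a nonzero first harmonic, and the prior standard deviations $\sigma_j$ are nonincreasing and $o(j^{-3/2})$. We show that the original assumptions imply these conditions. The correction is necessary: the originally stated centering fails in an example satisfying all the original assumptions. The criterion for the unbiased theorem to hold is unchanged.

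*Key words and phrases:* Bernstein–von Mises theorem, curve alignment, Gaussian process priors, integrated likelihood, semiparametric bias.

*AMS Classification:* 62G05, 62G20.

## 1 Introduction

A semiparametric Bernstein–von Mises (BvM) theorem says that the marginal posterior of a parameter of interest is asymptotically Gaussian, with efficient center and variance. General sufficient conditions are given in [12], [2], [1] and [4]. More recently, [9] treats a function observed together with its image under a smoothing operator, [11] treats frequency estimation with stationary priors, and [10] uses Stein's method to identify and remove posterior bias in white noise and histogram models.

The prior on the nuisance parameter can displace the center. Castillo [3] exhibited this in the model

$$dY(u)=f(u)\,du+\frac{1}{\sqrt n}\,dW_1(u),\qquad dZ(u)=f(u-\theta)\,du+\frac1{\sqrt n}\,dW_2(u),\qquad u\in[0,1].$$

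Here $f$ is 1-periodic with mean zero, $W_1,W_2$ are independent Brownian motions, and $\theta$ lies in an open interval $\Theta\subset[-\tau,\tau]$, with $0<\tau<1/2$. We write $X=(Y,Z)$, and $\eta_0=(\theta_0,f_0)$ for the true parameter.

The Fourier coefficients $(f_j)_{j\ge2}$ of $f$ refer to the basis

$$\phi_{2k}=\sqrt2\cos(2\pi k\,\cdot),\qquad \phi_{2k+1}=\sqrt2\sin(2\pi k\,\cdot),\qquad k\ge1 .$$

Under the prior $\Pi=\Pi^\sigma$, the shift $\theta$ is uniform on $[-\tau,\tau]$, each $f_j$ is $\mathcal N(0,\sigma_j^2)$, and all these variables are independent. Two examples are $\Pi^\alpha$, with $\sigma_{2k}=\sigma_{2k+1}=(2k)^{-1/2-\alpha}$, and $\Pi^{\alpha,*}$, with $\sigma_j=j^{-1/2-\alpha}$. The efficient information and the efficient centering variable are

$$\tilde I=\frac12\int_0^1 f_0'^2,\qquad \Delta=\frac1{2\tilde I}\int_0^1\big[f_0'(u)\,dW_1(u)-f_0'(u-\theta_0)\,dW_2(u)\big].$$

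Theorem 1 of [3] asserts that, under a concentration condition $(\mathbf C_1)$ and a local shape condition $(\mathbf N_1)$, the marginal posterior is close in total variation to

$$\mathcal N\Big(\theta_0+\frac{\Delta+\zeta_n}{\sqrt n},\ \frac{\tilde I^{-1}}n\Big),\tag{1}$$

for an explicit sequence $\zeta_n$ recalled in (7). All our references to [3] are to its preprint version.

The purpose of this paper is to give a simpler proof. **As printed, the centering in (1) is not correct in general, so the statement has to be amended.** The bias is a deterministic sequence $b_n=(\tilde I^{-1}+o(1))\zeta_n$, which we identify. When $\zeta_n$ is bounded, the amendment is only a factor $\tilde I^{-1}$. When $\zeta_n$ is unbounded, this factor need not suffice (Proposition 2). We prove the amended theorem under the assumptions of [3], with no restriction on the size of $\zeta_n$.

The following consequence contains Proposition 1 of [3].

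**Proposition 1.** *Let $\theta_0\in\Theta$.*

*(i) Suppose $f_0$ has a square integrable derivative and a nonzero first harmonic (condition $(\mathbf R_0)$ below). For every $\alpha>1$, the BvM theorem holds for $\Pi^\alpha$; that is, the marginal posterior is approximated by (1) with $\zeta_n=0$.*

*(ii) If $f_{0,j}=j^{-5/2}$, then $\mathbf E_{\eta_0}\Pi^{4,*}(|\theta-\theta_0|\le Mn^{-\delta}\mid X)\to0$ for all $\delta>4/9$ and $M>0$.*

The only earlier proof we know of is the one in [3], which builds on [2]. It localizes the joint posterior, approximates the least favorable direction in the reproducing kernel Hilbert space of the prior, and shifts the Gaussian measure. It then computes a posterior Laplace transform and removes the localization. None of these steps is needed here. We integrate $f$ out, bound the second moment of the score of the resulting one-dimensional likelihood, and apply dominated convergence.

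Several ingredients have precedents. A variant that uses conjugacy after localization is suggested in [3, Section 3]. Weighted Fourier criteria for shifts are used in [5], in connection with Gaussian priors, and in [6]. Treating the integrated likelihood as a parametric one is the approach of [1], and errors of the form $o_P(1+h^2)$ are used in [2]. Controlling a likelihood process through moments is classical [7], and centering at the maximizer of an expected criterion is familiar from misspecified models [8]. What we add is the global bound (10), the reduction of $(\mathbf C_1)$–$(\mathbf N_1)$ to a decay condition on $\sigma$, and the correct centering.

Section 2 sets up the model and states the result. Section 3 proves it, using no result of [2] or [3]. The appendix, Section 4, contains the counterexample to (1) and plays no role in the proof.

## 2 The marginal posterior in the curve alignment model

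We identify functions with their sequences of Fourier coefficients. For sequences $x,\tilde x$ we write $\langle x,\tilde x\rangle=\sum_jx_j\tilde x_j$ whenever the series converges, $\|x\|^2=\langle x,x\rangle$, and $|x|_k^2=x_{2k}^2+x_{2k+1}^2$.

The shift $T_tf=f(\cdot+t)$ rotates the $k$th pair of coefficients by an angle $2\pi kt$. Differentiation acts by

$$(x')_{2k}=2\pi k\,x_{2k+1},\qquad (x')_{2k+1}=-2\pi k\,x_{2k}.$$

Both operations make sense for arbitrary sequences, and $\frac{d}{dt}T_tx=T_tx'=(T_tx)'$ coordinatewise.

**Condition $(\mathbf R_0)$.** The function $f_0$ has mean zero, $|f_0|_1>0$, and $\sum_kk^2|f_0|_k^2<\infty$.

This is weaker than condition $(\mathbf R)$ of [3], which asks that $f_0$ be $\mathcal C^1$, have Sobolev regularity $\beta>1$, and satisfy $f_{0,2}\neq0$.

### 2.1 Likelihood

Set $y_j=\int\phi_j\,dY$ and $z_j=\int\phi_j(\cdot-\theta_0)\,dZ$. Under $\eta_0$,

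$$y=f_0+\xi/\sqrt n,\qquad z=f_0+\omega/\sqrt n,$$

where $\xi,\omega$ are independent sequences of independent $\mathcal N(0,1)$ variables. They are built from $W_1,W_2$ and do not depend on $n$. In this notation $\tilde I\Delta=\frac12\langle f_0',\xi-\omega\rangle$.

We use the parameter $t=\theta-\theta_0$. It ranges over the compact interval $J=[-\tau-\theta_0,\tau-\theta_0]\subset(-1,1)$, which has $0$ in its interior. With stochastic integrals written as Fourier series, the log-likelihood is

$$\ell_n(\theta_0+t,f)=n\langle f,\,y+T_tz\rangle-n\|f\|^2.\tag{2}$$

### 2.2 Prior and conjugacy

Throughout, $\sigma$ is positive, nonincreasing and square summable. Define

$$w_j=\frac{2n\sigma_j^2}{1+2n\sigma_j^2},\qquad \langle x,\tilde x\rangle_w=\sum_jw_jx_j\tilde x_j,\qquad \|x\|_w^2=\langle x,x\rangle_w,$$

and write $wx=(w_jx_j)_j$. The weights are nonincreasing in $j$, satisfy $0<w_j\le 1\wedge2n\sigma_j^2$, and each tends to 1 as $n\to\infty$.

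Let $x=y+T_tz$. Completing the square gives

$$\int e^{nux_j-nu^2}\,\mathcal N(0,\sigma_j^2)(du)=\sqrt{1-w_j}\;e^{nw_jx_j^2/4}.$$

These identities can be multiplied over all $j$. Indeed, almost surely $\sum\sigma_j^2x_j^2<\infty$ for all $t$, so the partial products of the integrands are bounded in $L^2$ of the prior. Hence the posterior density of $t$ on $J$ is proportional to $e^{L_n(t)}$, where

$$L_n(t)=\frac n4\,\|y+T_tz\|_w^2 .\tag{3}$$

The same calculation shows that, given $t$ and $X$, the coefficients $f_j$ are independent, with

$$f_j\sim\mathcal N\Big(\frac{w_j}2(y+T_tz)_j,\ \frac{w_j}{2n}\Big).\tag{4}$$

For $t=0$ we denote this law by $\Pi^{\theta=\theta_0}(\cdot\mid X)$.

### 2.3 Sufficient conditions

We recall the conditions of [3]. Let $\|t,a\|_L^2=\|a\|^2+\|a-tf_0'\|^2$. With $a=f-f_0$, the remainder $R_n$ is defined by

$$\ell_n(\theta_0+t,f)-\ell_n(\eta_0)=-\frac n2\|t,a\|_L^2+\sqrt n\,\{\langle a,\xi\rangle+\langle a-tf_0',\omega\rangle\}+R_n(\theta_0+t,f).$$

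Substituting (2) gives

$$R_n(\theta_0+t,f)=n\langle f,T_tz-z\rangle-nt\langle a,f_0'\rangle+\frac{nt^2}2\|f_0'\|^2+\sqrt n\,t\langle f_0',\omega\rangle .\tag{5}$$

In particular $R_n(\theta_0,\cdot)=0$, and $R_n$ is affine in $f$. Let $\gamma_n$ be the Fourier series of $-f_0'/2$ restricted to the indices $j$ with $n\sigma_j^2\ge1$.

**Concentration $(\mathbf C_1)$.** There are $\varepsilon_n\to0$ and measurable sets $\mathcal F_n$ such that, in probability,

$$\Pi\big(\theta\in\Theta,\ f\in\mathcal F_n,\ \|\theta-\theta_0,f-f_0\|_L\le\varepsilon_n\mid X\big)\to1,$$

$$\inf_{\tilde It^2\le\varepsilon_n^2}\Pi^{\theta=\theta_0}\big(f\in\mathcal F_n+t\gamma_n,\ \|0,f-f_0\|_L\le\varepsilon_n/2\mid X\big)\to1 .$$

**Local shape $(\mathbf N_1)$.** With $V_n=\{(\theta,f)\in\Theta\times\mathcal F_n:\ \|\theta-\theta_0,f-f_0\|_L\le2\varepsilon_n\}$,

$$\sup_{(\theta,f)\in V_n}\frac{|R_n(\theta,f)|}{1+n(\theta-\theta_0)^2}=o_P(1).$$

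In [3] the numerator also contains a term $R_n(\theta_0,\cdot)$, which we have just seen is zero. The remaining assumption there, $\sum_j(1\wedge n^{-1}\sigma_j^{-2})(f_0')_j^2\to0$, always holds under $(\mathbf R_0)$ by dominated convergence.

By Lemma 3 below, $(\mathbf C_1)$ and $(\mathbf N_1)$ together imply the following explicit condition.

**Decay $(\mathbf S)$.** $\ j^3\sigma_j^2\to0$ as $j\to\infty$.

### 2.4 Main result

The noiseless version of $L_n/n$ is

$$d_n(t)=\frac14\|f_0+T_tf_0\|_w^2 .\tag{6}$$

The bias term of [3] is

$$\zeta_n=\frac{\pi}{\sqrt n}\sum_{k\ge1}kf_{0,2k}f_{0,2k+1}\frac{(2n)^2(\sigma_{2k+1}^{-2}-\sigma_{2k}^{-2})}{(2n+\sigma_{2k}^{-2})(2n+\sigma_{2k+1}^{-2})}=2\pi\sqrt n\sum_{k\ge1}kf_{0,2k}f_{0,2k+1}(w_{2k}-w_{2k+1}).\tag{7}$$

The last expression equals $\sqrt n\langle f_0,f_0'\rangle_w$, so $\zeta_n=\sqrt n\,d_n'(0)$. We write $\|P-Q\|_{TV}=\sup_B|P(B)-Q(B)|$.

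**Theorem 1.** *Let $\theta_0\in\Theta$, let $f_0$ satisfy $(\mathbf R_0)$, and let $\sigma$ be positive, nonincreasing and square summable. Assume $(\mathbf C_1)$ and $(\mathbf N_1)$, or only $(\mathbf S)$. Then, for large $n$, the function $d_n$ has a unique maximizer $t_n$ on $J$. The sequence $b_n=\sqrt n\,t_n$ satisfies*

$$b_n=\big(\tilde I^{-1}+o(1)\big)\,\zeta_n,$$

*and, as $n\to\infty$,*

$$\mathbf E_{\eta_0}\Big\|\Pi^\sigma(\theta\in\cdot\mid X)-\mathcal N\Big(\theta_0+\frac{\Delta+b_n}{\sqrt n},\ \frac{\tilde I^{-1}}n\Big)\Big\|_{TV}\to0 .$$

Comparing two normal laws with the same variance, we see that $b_n$ can be replaced by a deterministic sequence $c_n$ if and only if $c_n-b_n\to0$. Under the assumptions of the theorem this has three consequences.

- The BvM theorem holds if and only if $\zeta_n\to0$, as stated in [3].
- If $\zeta_n$ is bounded, $b_n$ can be replaced by $\zeta_n/\tilde I$.
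- If $\tilde I\ne1$, the approximation (1) is valid only when $\zeta_n\to0$.

Proposition 1 also follows. For $\Pi^\alpha$ with $\alpha>1$, condition $(\mathbf S)$ holds and $\zeta_n=0$. In case (ii), put $\kappa=n^{1/9}$, so that $w_j=2/(2+(j/\kappa)^9)$. All terms of the last sum in (7) are positive, and each term with $\kappa\le k\le2\kappa$ is of order $\kappa\cdot\kappa^{-5}\cdot\kappa^{-1}$. Hence $t_n\gtrsim\kappa^{-4}=n^{-4/9}$, while the posterior concentrates within $O_P(n^{-1/2})$ of $\theta_0+t_n$.

### 2.5 Discussion

*The centering.* The proof in [3] ends with the exponent

$$-\tilde Ih^2/2+h(\tilde I\Delta+\zeta_n)+o_P(1+h^2),\qquad h=\sqrt n(\theta-\theta_0).$$

Its quadratic part is maximal at $\Delta+\zeta_n/\tilde I$, which accounts for the missing factor. Moreover, if $\zeta_n$ is unbounded, an error $o_P(1+h^2)$ need not be small where the posterior lives. This is why we expand around $t_n$ rather than around $0$. The second effect does occur.

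**Proposition 2.** *Let $\theta_0\in\Theta$, $f_{0,2k}=f_{0,2k+1}=k^{-4}$ and $\sigma_j=j^{-15}$. All assumptions of [3, Theorem 1] hold, but $\zeta_n-b_n\to+\infty$ and $b_n-\zeta_n/\tilde I\to+\infty$. Consequently the total variation distance between the marginal posterior and (1) tends to 1 in probability. The same is true if $\zeta_n$ is replaced by $\zeta_n/\tilde I$ in (1).*

*Scope.* For $\Pi^\alpha$ and $\Pi^{\alpha,*}$, condition $(\mathbf S)$ reads $\alpha>1$. The verification of $(\mathbf C_1)$–$(\mathbf N_1)$ in [3, Section 4] needs $\alpha>1+\sqrt3/2$ and $\beta>3/2$, and is no longer required. On the other hand, our argument relies on the explicit formula (3), whereas the scheme of [2], [3] is designed to extend to nonconjugate models.

## 3 Proof of Theorem 1

The proof uses two lemmas, one on the deterministic function $d_n$ and one on the noise in the score. A third lemma derives $(\mathbf S)$ from $(\mathbf C_1)$ and $(\mathbf N_1)$. They are stated and proved after the main argument.

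*Proof of Theorem 1.* By Lemma 3 we may assume $(\mathbf S)$. Lemma 1 gives the assertions on $t_n$ and $b_n$.

Since $\sum j\sigma_j^2<\infty$, the series (3) and its termwise derivative almost surely converge uniformly in $t$. Define the continuous process $e_n$ on $\mathbb R$ by

$$\frac{L_n'(t)}{\sqrt n}=\sqrt n\,d_n'(t)+\tilde I\Delta+e_n(t).\tag{8}$$

Let $h=\sqrt n(t-t_n)$, which ranges over $H_n=\sqrt n(J-t_n)$. Integrating (8), we find that the posterior density of $h$ is proportional to

$$g_n(h)=\mathbf 1_{H_n}(h)\exp\Big[n\Big\{d_n\Big(t_n+\frac h{\sqrt n}\Big)-d_n(t_n)\Big\}+\tilde I\Delta h+\int_0^he_n\Big(t_n+\frac s{\sqrt n}\Big)ds\Big].\tag{9}$$

For all real $h$ simultaneously,

$$\Big|\int_0^he_n\Big(t_n+\frac s{\sqrt n}\Big)ds\Big|\le(1+h^2)\,\rho_n,\qquad \rho_n=\int_{\mathbb R}\Big|e_n\Big(t_n+\frac s{\sqrt n}\Big)\Big|\frac{ds}{1+s^2}.\tag{10}$$

By Lemma 2, $\mathbf E|e_n(t_n+s/\sqrt n)|$ is bounded uniformly in $n$ and $s$, and tends to zero for each $s$. Fubini's theorem and dominated convergence give $\mathbf E\rho_n\to0$. So every subsequence has a further subsequence along which $\rho_n\to0$ almost surely.

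Along such a subsequence, Lemma 1 and (10) show that, almost surely,

$$g_n(h)\to e^{-\tilde Ih^2/2+\tilde I\Delta h}\quad\text{for every }h,\qquad\quad g_n(h)\le e^{1-ch^2/2+\tilde I\Delta h}\quad\text{for all $h$, once }\rho_n\le1\wedge\frac c2 .$$

By dominated convergence, $g_n$ converges in $L^1(\mathbb R)$. After normalization, the posterior of $h$ converges in total variation to $\mathcal N(\Delta,\tilde I^{-1})$. The distance is bounded by 1, so its expectation tends to zero along the subsequence, and hence along the whole sequence. Since $\theta=\theta_0+(b_n+h)/\sqrt n$, the theorem follows. □

**Lemma 1.** *Assume $(\mathbf R_0)$. For large $n$, $d_n$ has a unique maximizer $t_n$ on $J$, and $t_n\to0$. There is $c>0$ such that, for large $n$,*

$$d_n(t)-d_n(t_n)\le-c(t-t_n)^2,\qquad t\in J .$$

*For each fixed $h$, $n\{d_n(t_n+h/\sqrt n)-d_n(t_n)\}\to-\tilde Ih^2/2$. Finally $\sqrt n\,t_n=\zeta_n/I_n$, where $I_n=-d_n''(s_n)\to\tilde I$ and $|s_n|\le|t_n|$.*

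*Proof.* Let

$$d(t)=\frac14\|f_0+T_tf_0\|^2=\sum_k|f_0|_k^2\cos^2(\pi kt).$$

For $j\in\{2k,2k+1\}$, the $p$th derivative of $t\mapsto(f_0+T_tf_0)_j^2$ is bounded by $C_pk^p|f_0|_k^2$. By dominated convergence, $d_n^{(p)}\to d^{(p)}$ uniformly for $p=0,1,2$, and these functions are continuous.

We have $d''(0)=-\tilde I$. Since $|f_0|_1>0$ and $J\subset(-1,1)$, the only maximizer of $d$ on $J$ is $0$. Therefore all maximizers of $d_n$ on $J$ tend to $0$, and there are $\delta,c'>0$ such that, for large $n$,

$$d_n''\le-\tilde I/2\ \text{ on }[-\delta,\delta]\subset J,\qquad d_n\le d_n(0)-c'\ \text{ on }J\setminus[-\delta,\delta].$$

It follows that the maximizer $t_n$ is unique and $d_n'(t_n)=0$. As $J$ has length less than 1, the quadratic bound holds with $c=c'\wedge\tilde I/4$. Taylor's formula at $t_n$ gives the limit for fixed $h$. Finally, by the mean value theorem, $\zeta_n/\sqrt n=d_n'(0)=-t_nd_n''(s_n)$ for some $s_n$ between $0$ and $t_n$. □

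**Lemma 2.** *Assume $(\mathbf R_0)$ and $(\mathbf S)$. Then $\sup_{n,t}\mathbf E\,e_n(t)^2<\infty$, and $\mathbf E\,e_n(u_n)^2\to0$ for every deterministic sequence $u_n\to0$.*

*Proof.* We have $L_n'(t)=\frac n2\langle y+T_tz,T_tz'\rangle_w$. Insert $y=f_0+\xi/\sqrt n$ and $z=f_0+\omega/\sqrt n$. The terms without noise give $nd_n'(t)$. Since $T_t$ is orthogonal and differentiation is antisymmetric on each pair of coordinates, the other terms give

$$e_n(t)=\Big\langle p-\frac{f_0'}2,\ \xi\Big\rangle+\Big\langle q+\frac{f_0'}2,\ \omega\Big\rangle+\frac1{2\sqrt n}\langle\xi+T_t\omega,(T_t\omega)'\rangle_w,$$

where

$$p=\frac12\,wT_tf_0',\qquad q=\frac12\,T_{-t}\Big[wT_tf_0'-\big\{w(f_0+T_tf_0)\big\}'\Big].$$

The linear part has variance $\|p-f_0'/2\|^2+\|q+f_0'/2\|^2$. For all $n$ and $t$, both $|p|_k$ and $|q|_k$ are at most $3\pi k|f_0|_k$. As $n\to\infty$ and $t\to0$, we have $p\to f_0'/2$ and $q\to-f_0'/2$ coordinatewise. So this variance is bounded and, by dominated convergence, tends to zero.

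For the quadratic part, note that $v=T_t\omega$ is a standard Gaussian sequence independent of $\xi$, and

$$\langle\xi+v,v'\rangle_w=\sum_k2\pi k\,\big[w_{2k}(\xi_{2k}+v_{2k})v_{2k+1}-w_{2k+1}(\xi_{2k+1}+v_{2k+1})v_{2k}\big].$$

The summands are independent and centered. The second moment of the quadratic part is therefore at most $Cn^{-1}\sum_jj^2w_j^2$, for every $t$. Fix $\epsilon>0$ and split this sum at $m=\lceil\epsilon n^{1/3}\rceil$. Using $w_j\le1\wedge2n\sigma_j^2$ and $(\mathbf S)$,

$$\frac1n\sum_jj^2w_j^2\le\frac{m^3}n+4n\,\sup_{j>m}(j^3\sigma_j^2)^2\sum_{j>m}j^{-4}=\epsilon^3+o(1).$$

Since $\epsilon$ is arbitrary, the left side tends to zero. □

**Lemma 3.** *Under $(\mathbf R_0)$, conditions $(\mathbf C_1)$ and $(\mathbf N_1)$ imply $(\mathbf S)$.*

*Proof.* We use the following fact twice: if Gaussian laws with standard deviations $s_n$ give mass tending to 1 to intervals of length $l_n$, then $s_n=o(l_n)$. By passing to subsequences, it also holds with convergence in probability.

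Taking $t=0$ in the second part of $(\mathbf C_1)$ shows that the set

$$E_n=\{f\in\mathcal F_n:\ \|0,f-f_0\|_L\le\varepsilon_n/2\}$$

has mass $1-o_P(1)$ under the Gaussian law $\Pi^{\theta=\theta_0}(\cdot\mid X)$. By (4), the coefficient $f_2$ has variance $w_2/(2n)\sim1/(2n)$ under this law. Hence $\sqrt n\,\varepsilon_n\to\infty$.

Now take $t=1/\sqrt n$. For large $n$ we have $\{\theta_0+t\}\times E_n\subset V_n$, so $(\mathbf N_1)$ gives $\sup_{E_n}|R_n(\theta_0+t,\cdot)|=o_P(1)$. By (4) and (5), the variable $R_n(\theta_0+t,f)$ is Gaussian under $\Pi^{\theta=\theta_0}(\cdot\mid X)$, with variance

$$\frac n2\|T_tz-z-tf_0'\|_w^2=\frac12\big\|\sqrt n\,(T_tf_0-f_0-tf_0')+(T_t\omega-\omega)\big\|_w^2 .$$

This variance is therefore $o_P(1)$. Since $f_0'\in L^2$, we have $\|T_tf_0-f_0-tf_0'\|=o(t)$. It follows that $U_n=\|T_t\omega-\omega\|_w^2=o_P(1)$.

On the $k$th pair, $T_t-\mathrm{Id}$ is $2|\sin\pi kt|$ times an orthogonal matrix. So the coordinates of $T_t\omega-\omega$ are independent centered Gaussians, with variance $4\sin^2(\pi kt)$ on that pair. Keeping only even indices,

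$$\mathbf Ee^{-U_n}\le\prod_k\big(1+8w_{2k}\sin^2\pi kt\big)^{-1/2}\le\Big(1+8\sum_kw_{2k}\sin^2\pi kt\Big)^{-1/2}.$$

The left side tends to 1, and thus

$$\sum_kw_{2k}\sin^2(\pi k/\sqrt n)\to0.\tag{11}$$

Let $m\to\infty$, and take $n=\lceil\sigma_{2m}^{-2}\rceil$ and $K=m\wedge\lfloor\sqrt n/2\rfloor$. For $k\le K$ we have $w_{2k}\ge2/3$ and $\sin(\pi k/\sqrt n)\ge2k/\sqrt n$. Then (11) gives $K^3/n\to0$. This forces $K=m$ for large $m$, so $m^3\sigma_{2m}^2\to0$. As $\sigma$ is nonincreasing, $(\mathbf S)$ follows. □

## 4 Appendix, checking Proposition 2

Here $f_0'''\in L^2$, so condition $(\mathbf R)$ of [3] holds. Condition $(\mathbf S)$ also holds, so Theorem 1 applies. We first compute the bias and then verify $(\mathbf C_1)$ and $(\mathbf N_1)$.

*The bias.* Let $\bar w_j=1-w_j$. Since $f_{0,2k}=f_{0,2k+1}$,

$$d_n''(0)=\tfrac12\|f_0'\|_w^2+\langle f_0,f_0''\rangle_w=-\tfrac12\|f_0'\|_w^2 .$$

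Therefore

$$A_n:=\tilde I+d_n''(0)=2\pi^2\sum_kk^{-6}(\bar w_{2k}+\bar w_{2k+1}),\qquad B_n:=d_n'(0)=2\pi\sum_kk^{-7}(\bar w_{2k+1}-\bar w_{2k}),$$

and $0<B_n\le A_n$.

As in Lemma 1, $d_n'''\to d'''$ uniformly, and $d'''(0)=0$ because $d$ is even. Since $|s_n|\le|t_n|=O(B_n)$, we get $d_n''(s_n)=d_n''(0)+o(B_n)$. Thus $I_n=\tilde I-(1+o(1))A_n$, and

$$b_n-\frac{\zeta_n}{\tilde I}=\zeta_n\,\frac{\tilde I-I_n}{\tilde II_n}\sim\frac{\sqrt n\,A_nB_n}{\tilde I^2}.$$

We have $\bar w_j=\psi(jn^{-1/30})$ with $\psi(x)=(1+2x^{-30})^{-1}$. For $m=\lfloor n^{1/30}\rfloor$,

$$\bar w_{2m}\to\psi(2)>0,\qquad m(\bar w_{2m+1}-\bar w_{2m})\to\psi'(2)>0 .$$

The terms $k=m$ alone give $A_n\gtrsim m^{-6}$ and $B_n\gtrsim m^{-8}$. Since $\sqrt n\ge m^{15}$, we obtain $b_n-\zeta_n/\tilde I\gtrsim m\to\infty$. Also $\zeta_n=\sqrt nB_n\to\infty$ and $\tilde I\ge4\pi^2>1$, so $\zeta_n-b_n\to+\infty$.

*Condition $(\mathbf C_1)$.* Write $a=f-f_0$. By (4), the posterior expectation of $\|a''\|^2$ given $t$ is at most a constant times

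$$\|\bar wf_0''\|^2+t^2\|f_0'''\|^2+\frac1n\sum_kk^4w_{2k}\big(1+|\xi|_k^2+|\omega|_k^2\big).$$

The first term and the mean of the third tend to zero by dominated convergence, using $w_j/n\le n^{-1}\wedge2\sigma_j^2$. By Theorem 1, the posterior of $t$ concentrates at $0$. Hence, for some $\delta_n\to0$, the event $|t|+\|a''\|\le\delta_n$ has mass $1-o_P(1)$ under both $\Pi(\cdot\mid X)$ and $\Pi^{\theta=\theta_0}(\cdot\mid X)$.

Take $\varepsilon_n=\delta_n^{1/2}$ and $\mathcal F_n=\{f:\|a''\|\le\delta_n^{1/4}\}$. Both parts of $(\mathbf C_1)$ follow, since $\|t,a\|_L\lesssim|t|+\|a''\|$ and $\|\gamma_n''\|\le\|f_0'''\|$.

*Condition $(\mathbf N_1)$.* Rearranging (5),

$$\begin{aligned}R_n(\theta_0+t,f)={}&n\Big\{\langle f_0,T_tf_0-f_0\rangle+\frac{t^2}2\|f_0'\|^2\Big\}+n\langle a,T_tf_0-f_0-tf_0'\rangle\\&+\sqrt n\langle T_{-t}f_0-f_0+tf_0',\omega\rangle+\sqrt n\langle a,T_t\omega-\omega\rangle .\end{aligned}$$

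Let $\Omega^2=\sum_kk^{-2}|\omega|_k^2$, which is finite almost surely. Apply Taylor's formula to each pair of coordinates, followed by the Cauchy–Schwarz inequality. Up to constants, the four terms are bounded respectively by

$$nt^4,\qquad nt^2\|a\|,\qquad \sqrt n\,t^2\,\Omega,\qquad \sqrt n\,|t|\,\|a''\|\,\Omega .$$

Therefore

$$|R_n(\theta_0+t,f)|\lesssim(1+\Omega)\,(|t|+\|a''\|)\,(1+nt^2).$$

Because $\|t,a\|_L^2\ge\tilde It^2$, the factor $|t|+\|a''\|$ tends to zero uniformly on $V_n$. This proves $(\mathbf N_1)$. The assertions on total variation now follow from Theorem 1. □
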